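# The Price of an Unknown Rate of Change in Adaptive Sequential Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilson, Bu and Veeravalli study how many samples to draw at each step of a drifting learning problem in order to keep the excess risk below a target $\epsilon$. We ask what is lost when the bound on the drift is unknown and nothing else is assumed about it. Any rule that saves more than a constant factor over retraining from scratch on slow problems is shown to miss the target infinitely often on some problem. The optimal worst-case total overshoot in $T$ steps is of order $\log T$, and we determine its coefficient up to absolute constants. When sample sizes are chosen from past data, saving a factor $\tau$ costs order $\epsilon\,\tau\log\tau\cdot\log T$. One rule attains this without knowing the drift. When sampling may stop sequentially within a step, the cost is of order $\epsilon(\tau^2/\tau^*)\log T$, where $\tau^*$ is the saving available when the drift is known. For Gaussian data with a budget on stationary problems, the leading constant for sample sizes chosen from past data is found exactly as $\epsilon\to0$.

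## I. Introduction

At each time $n\ge1$, a learner draws $K_n\ge0$ independent samples from an unknown distribution $p_n$. It then outputs an approximate minimizer $w_n\in\mathcal X$ of
$$f_n(w)=\mathbb E_{z\sim p_n}[\ell(w,z)].$$
The sequence $\mathbf p=(p_n)$ is fixed in advance. We call it *$\rho$-slow* if the exact minimizers satisfy
$$\|w_n^*-w_{n-1}^*\|\le\rho\qquad\forall n\ge2. \tag{1}$$
The goal is an excess risk of at most $\epsilon$ at every time. Failure is measured by the *excess risk gaps* and their sum,
$$\xi_n=\big(\mathbb E[f_n(w_n)]-f_n(w_n^*)-\epsilon\big)_+,\qquad V_T=\sum_{n=1}^T\xi_n. \tag{2}$$

This is the framework of Wilson, Bu and Veeravalli [1], which builds on [2]. They estimate $\rho$ and obtain $\xi_n\to0$. For this they assume that (1) is an equality, or that every window of consecutive changes yields an estimate whose mean is at least $\rho$. They also note that their sample sizes are wasteful when $\rho$ is small. As a remedy they propose minimizing bounds on the gaps under a sampling budget, without a guarantee. We ask how small the gaps can be under a budget when $\rho$ is unknown and the extra assumptions are dropped.

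A *rule* may be randomized, may use all past data, and does not know $T$. A *batch* rule fixes $K_n$ before seeing any sample from $p_n$, as in [1]. For a *sequential* rule, $K_n$ is any almost surely finite stopping time. The *rate* of a rule on $\mathbf p$ is $\limsup_T T^{-1}\sum_{n\le T}\mathbb E K_n$. A rule is *$(\rho,\lambda)$-economical* if its rate is at most $\lambda$ on every $\rho$-slow sequence. It may spend more on faster sequences. Define
$$\Gamma_{\rm b}(\rho,\lambda)=\inf\ \limsup_{T\to\infty}\ \sup_{\mathbf p}\frac{V_T}{\log T},$$
where the infimum is over $(\rho,\lambda)$-economical batch rules and the supremum is over all sequences. Define $\Gamma_{\rm s}$ likewise for sequential rules.

Let $M$ and $\sigma$ be the curvature and noise parameters of Section II-A, and put
$$r=\sqrt{\epsilon/M},\qquad K_\epsilon=\frac{\sigma^2}{r^2}=\frac{M\sigma^2}{\epsilon},\qquad \lambda^*(\rho)=K_\epsilon\min\{1,\rho/r\}.$$
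Up to constants, $K_\epsilon$ is the cost of retraining from scratch and $\lambda^*(\rho)$ is the rate needed when $\rho$ is known. Our main result is that, for $\rho>0$ and $C\max\{1,\lambda^*(\rho)\}\le\lambda\le K_\epsilon/C$,
$$\Gamma_{\rm b}(\rho,\lambda)\asymp\frac{M\sigma^2}{\lambda}\log\frac{K_\epsilon}{\lambda},\qquad \Gamma_{\rm s}(\rho,\lambda)\asymp\frac{M\sigma^2}{\lambda}\cdot\frac{\lambda^*(\rho)}{\lambda}. \tag{3}$$
The upper bounds hold for general losses in any dimension. The lower bounds hold already for a Gaussian mean. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and absolute.

### A. Related Work

Tracking bounds for stochastic gradient descent (SGD) under drift are given in [3], and adaptation to unknown drift is studied in [4]. There the data arrive on a fixed schedule. The same is true of [5], where each change point costs order $\log T$ in regret through detection delay. Our logarithm has a different source: it counts the brief changes that can occur before a learner has grounds to raise its sampling rate.

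Buying samples under a budget is studied in [6] for a known Gaussian random walk. Label budgets for monitoring a model under gradual drift are studied in [7].

The closest problems are in change detection with limited sampling [8], [9], particularly for transient changes [10], [11]. These works bound the delay or error probability of a test. Here the criterion is the excess risk, and the acceptable sequences are themselves moving. Staged confirmation, which we use in Section IV-B, appears in [10].

Several other ideas are borrowed. Testing a benign hypothesis and then falling back on a safe rule is used in [12], and random checks at many scales are used in [13]. Truncating the likelihood ratio of a sparse mixture is classical [14]. Our impossibility statement resembles the one for adaptive confidence intervals [15]. To our knowledge, neither rate in (3) was known.

### B. Paper Outline

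Section II states the assumptions and constructs a batch rule. Section III proves the matching lower bound and finds the exact constant for $\rho=0$. Section IV treats sequential rules.

## II. Sample Selection Under a Budget

### A. Assumptions

The set $\mathcal X\subset\mathbb R^d$ is closed and convex. Each $p_n$ belongs to a known family for which the following conditions hold.

- **A.1** The minimizer is unique, and $f_n(w)-f_n(w_n^*)\le\frac M2\|w-w_n^*\|^2$ on $\mathcal X$.
- **A.2** From any $K\ge1$ samples of $p_n$, a given algorithm returns $\hat w\in\mathcal X$ with $\mathbb E\|\hat w-w_n^*\|^2\le\sigma^2/K$.
- **A.3** We have $\operatorname{diam}(\mathcal X)\le\sigma$ and $K_\epsilon\ge1$.

*Remarks:* A.1 holds for strongly convex risks with $M$-Lipschitz gradients and interior minimizers. Suppose the risks are $m$-strongly convex and the stochastic gradients have second moment at most $G_0^2$. Then projected SGD satisfies A.2 with $\sigma=2G_0/m$ [16, Lemma 1], and strong monotonicity of the gradient gives the diameter bound. By A.3, every sequence is $\rho$-slow for some $\rho$.

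The lower bounds use the *Gaussian model*:
$$\mathcal X=[-\sigma/2,\sigma/2],\qquad p_n=\mathcal N(\theta_n,\sigma^2),\ \ \theta_n\in\mathcal X,\qquad \ell(w,z)=\tfrac M2(w-z)^2.$$
Here $w_n^*=\theta_n$, and the projected sample mean satisfies A.2. By Wald's identity, the laws of the data over a finite horizon satisfy
$$\mathrm{KL}(P_\theta\|P_{\theta'})=\sum_n\mathbb E_\theta[K_n]\frac{(\theta_n-\theta'_n)^2}{2\sigma^2}. \tag{4}$$

We record one consequence. Suppose that $\theta_n=a$, that $|\theta_t|\le a$ for $t\le n$, and that these $\theta_t$ vanish outside a set of times $W$. Let $k$ be the expected number of samples in $W$ under the zero sequence. By (4) and Pinsker's inequality, the laws of the data up to time $n$ under $\theta$ and $-\theta$ are within $a\sqrt k/\sigma$ in total variation. Since $(w-a)^2+(w+a)^2\ge2a^2$, the two excess risks at time $n$ have average at least
$$\tfrac M2a^2\big(1-a\sqrt k/\sigma\big). \tag{5}$$

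### B. Rate of Change Known

A standard argument identifies $\lambda^*(\rho)$ as the benchmark for $\rho>0$. Retrain with $\lceil16K_\epsilon\rceil$ samples once every $\lfloor r/\rho\rfloor+1$ steps. On a $\rho$-slow sequence the excess risk is at most $\frac M2(r+r/4)^2\le\epsilon$, and the rate is at most $17\lambda^*(\rho)$.

Conversely, take the Gaussian model with $K_\epsilon\ge16$, and a rule that always meets the target on $\rho$-slow sequences. Apply (5) to a linear ramp from $0$ to $a=2r$ over any window of $\lceil2r/\rho\rceil$ steps. This forces $k\ge K_\epsilon/16$ in each such window. The rate on the zero sequence is therefore at least $\lambda^*(\rho)/48$.

### C. Measurements and Alarms

A *$(b,h)$-measurement* at time $n$ is an estimate, computed from fresh samples, that lies within $b$ of $w_n^*$ with probability at least $1-e^{-h}$. When it does, we call it *accurate*. The following construction is from [17].

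**Lemma 1.** *For $0<b\le\sigma$ and $h\ge1$, a $(b,h)$-measurement needs at most $C_0h\sigma^2/b^2$ samples, where $C_0=333$.*

*Proof.* Run the algorithm of A.2 independently $\lceil8h\rceil$ times, with $\lceil36\sigma^2/b^2\rceil$ samples each time. Each output is within $b/3$ of $w_n^*$ with probability at least $3/4$. By Hoeffding's inequality, a strict majority are that close, except with probability $e^{-h}$. Return an output that has a strict majority of the outputs within $2b/3$ of it. On the good event such an output exists, and it is within $b$ of $w_n^*$. ∎

Our rules divide time into consecutive blocks, and a block may end in an *alarm*. The length and *type* of a block are determined by the past. For a block starting at time $u$, condition on the past. Let $e_n$ be the conditional excess risk at time $n$, let $g=\sum_n(e_n-\epsilon)_+$ with the sum over the block, and let $\pi$ be the conditional probability of an alarm.

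**Lemma 2.** *Let $h$ be positive and nondecreasing. Suppose that at most one block of each type ever ends in an alarm, and that blocks of type $j$ satisfy $g\le\gamma_jh(u)\pi$. Then*
$$\sum_{n\ge1}\frac{\xi_n}{h(n)}\le\sum_j\gamma_j .$$

*Proof.* By Jensen's inequality, $\xi_n\le\mathbb E(e_n-\epsilon)_+$. The left side is therefore at most the expected sum of $g/h(u)$ over all blocks. The expected sum of $\pi$ over blocks of type $j$ is the expected number of their alarms, which is at most one. ∎

In particular, $V_T\le h(T)\sum_j\gamma_j$ uniformly over sequences. If $h\to\infty$ and $\sum_j\gamma_j<\infty$, Kronecker's lemma also gives $V_T=o(h(T))$ for each fixed sequence.

### D. Rate of Change Unknown

The rule below checks its own retraining schedule at random times and with random accuracy. The accuracy is distributed so that the chance of exposing a change is proportional to the harm that the change causes.

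**Theorem 1.** *Assume A.1–A.3 and $C\le\lambda\le K_\epsilon$. There is a batch rule with the following properties.*

1. *For all $\rho\ge0$ simultaneously, its rate on $\rho$-slow sequences is at most $\max\{\lambda,C\lambda^*(\rho)\}$.*
2. *For some $h_0\le C(K_\epsilon/\lambda)^2$ and every sequence,*
$$\sum_{n\ge1}\frac{\xi_n}{h_0+2\log n}\le C\,\frac{M\sigma^2}{\lambda}\log\frac{eK_\epsilon}{\lambda}.$$

*Proof.* Let $C_1=51+200C_0$, and let $\tau_0$ be the smallest power of two that is at least $2C_1K_\epsilon/\lambda$. If $\lambda\ge4C_1$, then $\tau_0\le K_\epsilon$. Put $h_0=\tau_0^2+2$ and $h(u)=h_0+2\log u$.

The type of a block is its length $\tau$. Initially $\tau=\tau_0$, and each alarm halves it. In a block starting at $u$, write $h=h(u)$, $J=1+2\log\tau$ and $\bar a=\min\{\tau r,\sigma\}$. Use fresh samples for each of the following steps.

1. At time $u$, compute an estimate $x$ from $\lceil16K_\epsilon\rceil$ samples.
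2. At each time $n$, compute independent estimates $y_n,y_n'$ from $\lceil16K_\epsilon/\tau\rceil$ samples each. Output $x$ if $\|y_n-x\|\le\tau r$, and output $y_n'$ otherwise.
3. If $\tau>1$, draw in advance a uniform time $v$ in the block and a uniform $U\in(0,1)$. Set $b=r\max\{1,\sqrt{JhU}\}$. If $b\le\bar a$, take $(b/10,h)$-measurements at $u$ and $v$. Raise an alarm if they are more than $3b/4$ apart.

Since $h\ge\tau^2$, direct integration gives
$$\mathbb P(b\le a)=\frac{a^2}{r^2Jh}\quad(r\le a\le\bar a),\qquad \mathbb E[b^{-2};\,b\le\bar a]\le\frac1{r^2h}. \tag{6}$$

*Gaps.* Let $a_n=\|w_n^*-w_u^*\|$ and $\Delta=\|x-w_n^*\|$, so that $\mathbb E\Delta^2\le(a_n+r/4)^2$. The estimates in step 2 have mean squared error at most $\zeta=\tau r^2/16$. Applying Markov's inequality to $\|y_n-x\|^2$ gives
$$\mathbb E\|w_n-w_n^*\|^2\le\mathbb E\Delta^2+\zeta\,\frac{2(\mathbb E\Delta^2+\zeta)}{\tau^2r^2}\le\frac98\mathbb E\Delta^2+\frac{r^2}{128}\le2\max\{a_n,r\}^2 .$$
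Whenever $x$ is output, $\Delta\le\tau r+\|y_n-w_n^*\|$. The same expectation is thus also at most $2\tau^2r^2+3\zeta\le3\tau^2r^2$. By A.1 and $a_n\le\sigma$,
$$g\le\frac{3M}2\sum_{n:\,a_n>r}\min\{a_n,\bar a\}^2 .$$
If $b\le\min\{a_v,\bar a\}$ and both measurements are accurate, they are at least $0.8b$ apart. Both are accurate with probability at least $1/2$, so (6) yields
$$\pi\ge\frac1{2\tau r^2Jh}\sum_{n:\,a_n>r}\min\{a_n,\bar a\}^2 .$$
Hence $g\le3\epsilon\tau Jh\pi$. This includes $\tau=1$, where $g=0$. Lemma 2 bounds the sum in part 2 by $6\epsilon\tau_0(1+2\log\tau_0)$, as required.

*Rate.* By Lemma 1 and (6), each block uses at most $C_1K_\epsilon$ samples in conditional expectation. Let the sequence be $\rho$-slow, and let $\tau_\rho\le\tau_0$ be the largest power of two with $(\tau_\rho-1)\rho\le r/2$.

In a block of length $\tau_\rho$, accurate measurements are at most $0.7b$ apart. The length therefore ever falls below $\tau_\rho$ with probability at most $\sum_u2e^{-h(u)}\le1/\tau_0$. So the expected number of blocks started by time $T$ is at most $2T/\tau_\rho+1$, and the rate is at most $2C_1K_\epsilon/\tau_\rho$. Either $\tau_\rho=\tau_0$ or $1/\tau_\rho\le\min\{1,4\rho/r\}$. Part 1 follows. ∎

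## III. Lower Bound on the Excess Risk Gaps

This section concerns the Gaussian model. We insert rare harmful blocks into a slow sequence, while keeping the law of the data close enough that the rule continues to save samples.

### A. Hiding Rare Changes

**Lemma 3.** *Let $R\ll P$ be probability measures, and let $\Lambda=dR/dP$. For $0<q\le1/2$ and $y\ge1$,*
$$\mathrm{KL}\big(P\,\|\,(1-q)P+qR\big)\le2q^2y+qR(\Lambda>y).$$

*Proof.* The divergence equals $\mathbb E_P\,\phi(q(\Lambda-1))$, where $\phi(t)=t-\log(1+t)$. On $\{\Lambda\le y\}$, use $\phi(t)\le t^2$ for $t\ge-1/2$, together with $(\Lambda-1)^2\le y\Lambda+1$. On $\{\Lambda>y\}$, use $\phi(t)\le t$. ∎

Fix a rule, a block length $B$ and $0<\delta\le1/12$. Let $\nu_0,\nu_1$ be distributions on *patterns* in $\mathcal X^B$. Each draw from $\nu_1$ comes with $s$ *marked* times.

Condition on the history before a block, including the random seed of the rule. Let $P$ and $R$ be the laws of the data in the block when its pattern is drawn from $\nu_0$ and $\nu_1$, respectively. Let $k$ be the expected number of samples in the block under $P$. We use the following conditions.

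- **B.1** The support of $\nu_0$ is finite, and the rule has rate at most $\lambda$ on every concatenation of its patterns.
- **B.2** For some $\alpha>0$ and $\beta\ge0$, uniformly over histories as $q\to0$,
$$\mathrm{KL}\big(P\,\|\,(1-q)P+qR\big)\le\frac{q}{\log(1/q)}\big(\alpha k+\beta+o(1)\big).$$
- **B.3** There is a constant $G\ge\epsilon s/\delta^2$ such that, whenever $k\le\lambda B/\delta^4$, the expected total excess risk at the marked times under $\nu_1$ is at least $G$.

**Lemma 4.** *Assume B.1–B.3, and let $A=\alpha\lambda B+\beta$.*

*(a) We have $\liminf_T\sup_{\mathbf p}V_T/\log T\ge(1-6\delta)G/A$.*

*(b) For every $\psi(T)=o(\log T)$ there is a single sequence such that, for infinitely many $T$, the excess risk is at least $2\epsilon$ at more than $\psi(T)$ of the times $n\le T$.*

*Proof.* We first make the budget uniform. For a concatenation $\omega$ as in B.1, let $S_i(\omega)$ be the expected number of samples in the first $i$ blocks. It is finite and depends only on the first $i$ patterns. The closed sets
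$$\{\omega:S_i(\omega)\le(1+\delta)\lambda Bi+j\ \text{ for all }i\},\qquad j=1,2,\dots,$$
cover the compact space of concatenations. By Baire's theorem, one of them contains every $\omega$ with a certain prefix of $i_0$ blocks. Fix that prefix. From now on, block indices exceed $i_0$.

Under $\mathbb P$, draw the remaining patterns independently from $\nu_0$. Under $\mathbb Q$, draw pattern $i$ independently from $\nu_1$ with probability $q_i$, and from $\nu_0$ otherwise. Let $k_i$ be the value of $k$ for block $i$, and let $F_i=\{k_i\le\lambda B/\delta^4\}$. Then
$$\sum_{j\le i}\mathbb E_{\mathbb P}k_j\le(1+\delta)\lambda Bi+O(1). \tag{7}$$
Let $D_i$ be the divergence $\mathrm{KL}(\mathbb P\|\mathbb Q)$ restricted to the history before block $i$. The chain rule and B.2 give
$$D_i\le\sum_{j<i}\frac{q_j}{\log(1/q_j)}\big(\alpha\,\mathbb E_{\mathbb P}k_j+\beta+o(1)\big). \tag{8}$$
The Hellinger affinity of the two history laws is at least $e^{-D_i/2}$ by Jensen's inequality. It is at most $\sqrt{\mathbb Q(F_i)}+\sqrt{\mathbb P(F_i^c)}$ by Cauchy–Schwarz. Consequently,
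$$\mathbb Q(F_i)\ge e^{-D_i}-2\sqrt{\mathbb P(F_i^c)}. \tag{9}$$
By (7), Markov's inequality and concavity, the average of $2\sqrt{\mathbb P(F_i^c)}$ over $N'<i\le N$ is at most $3\delta^2$, for any fixed $N'$ and all large $N$.

(a) Let $N=\lfloor T/B\rfloor$ and $q_i=q=\log N/(\delta AN)$. By (7) and (8), $D_i\le(1+\delta)i/(\delta N)+o(1)$ uniformly in $i\le N$. Thus (9) gives
$$\frac1N\sum_{i\le N}\mathbb Q(F_i)\ge\frac{\delta(1-e^{-1/\delta})}{1+\delta}-3\delta^2-o(1)\ge\delta(1-5\delta)-o(1).$$
Keep only the marked times in (2). By B.3, the average of $V_T$ over the random sequence is at least
$$\sum_{i\le N}q\big(G\,\mathbb Q(F_i)-\epsilon s\big)\ge\big(1-6\delta-o(1)\big)\frac GA\log N .$$

(b) Use stages $N_{j-1}<i\le N_j$, with $N_0=i_0$, and set $q_i=2^{-j-2}\log N_j/(AN_j)$ in stage $j\ge1$. If the $N_j$ grow fast enough, stage $j$ contributes at most $2^{-j-1}$ to (8). Then $D_i\le1/2$ for all $i$, and the average of $\mathbb Q(F_i)$ over each stage is at least $e^{-1/2}-3\delta^2\ge1/2$.

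Let $\mu_j$ be the expected number of draws from $\nu_1$ in stage $j$, and let $\chi=G/(2M\sigma^2)$. Since $\psi=o(\log T)$, we can also arrange that $\mu_j\ge1$ and $\chi\mu_j/2>\psi(BN_j)$.

Let $X_j$ count the marked times in stage $j$ at which the excess risk, for the realized sequence, is at least $2\epsilon$. The expected total excess risk at marked times is at least $G\mu_j/2$. Times not counted by $X_j$ contribute at most $2\epsilon s\mu_j\le G\mu_j/4$. No excess risk exceeds $M\sigma^2/2$, so $\mathbb EX_j\ge\chi\mu_j$.

Moreover, $X_j$ is at most $s$ times a binomial variable of mean $\mu_j$, so $\mathbb EX_j^2\le2s^2\mu_j^2$. The Paley–Zygmund inequality gives $\mathbb Q(X_j\ge\chi\mu_j/2)\ge\chi^2/(8s^2)$ for every $j$. With positive probability, infinitely many of these events occur. Any such realization is the required sequence. ∎

### B. Batch Rules

For batch rules it suffices to use isolated spikes. Each dyadic range of spike heights contributes equally to the gaps, which produces the logarithm in (3).

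**Theorem 2.** *Let $0<\delta\le1/12$ and $1\le\lambda\le\delta^8K_\epsilon/4$. Every batch rule with rate at most $\lambda$ on the zero sequence satisfies*
$$\liminf_{T\to\infty}\sup_{\mathbf p}\frac{V_T}{\log T}\ge(1-9\delta)\frac{M\sigma^2}{\lambda}\Big(1+\log\frac{\delta^8K_\epsilon}{4\lambda}\Big),$$
*as well as the conclusion of Lemma 4(b).*

*Proof.* Take $B=s=1$, and let $\nu_0$ be the point mass at zero. Put $a_0=2r/\delta$ and $a_1=\delta^3\sigma/\sqrt\lambda$, so that $a_0\le a_1\le\sigma/2$. Let $\nu_1$ be the law of $\pm a$, with a fair sign and $a=\min\{a_1,a_0/\sqrt U\}$ for uniform $U\in(0,1)$. Then
$$\mathbb P(a>y)\le a_0^2/y^2,\qquad \mathbb Ea^2=a_0^2\big(1+\log(a_1^2/a_0^2)\big).$$
If $k\le\lambda/\delta^4$, then $a\sqrt k/\sigma\le\delta$. So (5) gives B.3 with $G=(1-\delta)\frac M2\mathbb Ea^2\ge\epsilon/\delta^2$.

For B.2, convexity of the divergence lets us fix the spike and average afterwards. The sample size $k$ is determined by the history. Under the spike, $\log\Lambda$ therefore has law $\mathcal N(I,2I)$, where $I=ka^2/(2\sigma^2)$.

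Apply Lemma 3 with $y=q^{-(1-\delta)}$. If $I\le(1-2\delta)\log(1/q)$, the Gaussian tail bound shows that $\Lambda>y$ has probability at most $q^{\delta^2/4}$. The remaining spikes have $\nu_1$-probability at most
$$\frac{a_0^2k}{2(1-2\delta)\sigma^2\log(1/q)}.$$
Thus B.2 holds with $\alpha=a_0^2/(2(1-2\delta)\sigma^2)$ and $\beta=0$. Lemma 4 completes the proof. ∎

Theorems 1 and 2 give the first half of (3). They also settle what happens on a fixed sequence: $V_T=o(\log T)$ is achievable, and no particular bound $\psi(T)=o(\log T)$ can be guaranteed.

Taking $\psi\to\infty$ shows that $\xi_n\to0$ fails on some sequence. Some regularity assumption, such as the one in [1], is therefore necessary for any batch rule that saves more than a constant factor on stationary data.

### C. The Exact Constant

**Theorem 3.** *In the Gaussian model, with $M$, $\sigma$ and $\lambda\ge1$ fixed,*
$$\Gamma_{\rm b}(0,\lambda)=(1+o(1))\,\frac{M\sigma^2}{\lambda}\log\frac1\epsilon\qquad\text{as }\epsilon\to0 .$$

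*Proof.* The lower bound follows from Theorem 2, since $\delta$ is arbitrary. We show that $\Gamma_{\rm b}(0,\lambda)\le M\sigma^2(1+\log K_\epsilon)/\lambda$. Fix $0<\delta\le1/12$ and a large $h_0$, and set
$$h=h(n)=h_0+(1+\delta)\log n,\qquad H=\frac{2\sigma^2(1+\log K_\epsilon)}{(1-\delta)(1-2\delta)^2\lambda}.$$
At each time $2^j$, $j\ge0$, reset $x$ to the projected mean of $\lceil h_02^{j/2}\rceil$ samples. At every time, output $x$ and draw $b=\max\{r,\sqrt{HhU}\}$ with a fresh uniform $U$.

If $b\le\sigma$, average $\lceil2\sigma^2h/((1-2\delta)b)^2\rceil$ further samples. Raise an alarm if this average is more than $(1-\delta)b$ away from $x$. After an alarm, retrain with $\lceil K_\epsilon\rceil$ samples at every step, which incurs no gap.

As in (6), the checks use at most $(1-\delta)\lambda+\sigma^2/(Hh_0)$ samples per step in expectation. The resets use $O(\sqrt T)$ samples in total. On a constant sequence $\theta$, a false alarm requires either a reset with $|x-\theta|>\delta r$ or a check whose average errs by more than $(1-2\delta)b$. Its probability is at most
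$$\sum_{j\ge0}\frac{K_\epsilon}{\delta^2h_02^{j/2}}+\sum_{n\ge1}2e^{-h(n)},$$
which tends to zero as $h_0\to\infty$. The rule is thus $(0,\lambda)$-economical for large $h_0$.

Apply Lemma 2 with one-step blocks, counting the current $x$ as part of the past. With $\Delta=|x-\theta_n|$, we have $g\le\frac M2\Delta^2\mathbf 1\{\Delta>r\}$. If $b\le\Delta$, an alarm occurs with probability at least $1-2e^{-\delta^2h}\ge1-\delta$. For $\Delta>r$ this gives $\pi\ge(1-\delta)\Delta^2/(Hh)$. Hence
$$V_T\le\frac{MH\,h(T)}{2(1-\delta)}.$$
Divide by $\log T$, let $T\to\infty$, and then let $\delta\to0$. ∎

## IV. Extension to Sequential Sample Sizes

A sequential rule that sees a spike can keep sampling until the spike is confirmed, so the proof of Theorem 2 does not apply. Such a rule can learn the present minimizer as precisely as it wishes. However, it cannot resample the past to learn whether the minimizer arrived by a jump or by a slow ramp.

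### A. Lower Bound

**Theorem 4.** *In the Gaussian model, let $\rho>0$ and $\max\{1,\lambda^*(\rho)\}\le\lambda\le12^{-8}K_\epsilon$. Every $(\rho,\lambda)$-economical sequential rule satisfies*
$$\liminf_{T\to\infty}\sup_{\mathbf p}\frac{V_T}{\log T}\ge c\,\frac{M\sigma^2\lambda^*(\rho)}{\lambda^2},$$
*as well as the conclusion of Lemma 4(b).*

*Proof.* Let $\delta=1/12$, $a=24r\le\sigma/2$ and $s=\lfloor\delta^8K_\epsilon/\lambda\rfloor$. Let $L$ be the smallest multiple of $s$ that is at least $a/\rho$, and put $B=3L$. Define the trapezoid
$$\vartheta_j=a\min\{j/L,\ 1,\ 3-j/L\},\qquad1\le j\le B.$$
Let $\nu_0$ be uniform on $\{0,\vartheta,-\vartheta\}$. All concatenations are $\rho$-slow, so B.1 holds. The expected number of samples under the zero pattern is at most $3k$.

Split the plateau $\{L+1,\dots,2L\}$ into windows of length $s$. To draw from $\nu_1$, choose a window $W$ and a sign uniformly. The pattern is zero before $W$ and equals the signed trapezoid from the start of $W$ onward. The times in $W$ are marked.

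Suppose that $k\le\lambda B/\delta^4$. Let $k_W$ be the expected number of samples in $W$ under the zero pattern. Its average over $W$ is at most $3ks/L\le9\delta^4K_\epsilon$. The average of $a\sqrt{k_W}/\sigma$ is then at most $72\delta^2=1/2$. By (5), B.3 holds with $G=sMa^2/4=\epsilon s/\delta^2$.

For B.2, fix $W$ and the sign, again by convexity. Let $R'$ be the resulting law, let $P'$ be the law under the trapezoid of the same sign, and let $Z=dR'/dP'$. The two patterns differ only before $W$, where the first is zero. So (4) gives $\mathrm{KL}(R'\|P')\le3ka^2/(2\sigma^2)$, however many samples the rule takes after the jump.

Since $P\ge P'/3$, we have $dR'/dP\le3Z$. Also $\mathbb E_{R'}(\log Z)_-=\mathbb E_{P'}[Z(\log Z)_-]\le1/e$. Markov's inequality for $(\log3Z)_+$ now gives
$$R'\Big(\frac{dR'}{dP}>q^{-1/2}\Big)\le\frac{3ka^2/\sigma^2+3}{\log(1/q)}.$$
By Lemma 3, B.2 holds with $\alpha=3a^2/\sigma^2$ and $\beta=3$.

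Finally, the hypotheses imply $\rho<r$, so $\lambda^*(\rho)=\sigma^2\rho/r^3$. From $L\le a/\rho+s$ we obtain $A\le C\lambda/\lambda^*(\rho)$. Since $G\ge cM\sigma^2/\lambda$, Lemma 4 gives the result. ∎

### B. A Matching Rule

**Theorem 5.** *Assume A.1–A.3, $\rho>0$ and $C\lambda^*(\rho)\le\lambda\le K_\epsilon$. There are a $(\rho,\lambda)$-economical sequential rule and a constant $h_0$, depending only on the parameters, such that on every sequence*
$$\sum_{n\ge1}\frac{\xi_n}{h_0+2\log n}\le C\,\frac{M\sigma^2\lambda^*(\rho)}{\lambda^2}.$$
*The rate of this rule is at most $\lambda+\lceil K_\epsilon\rceil$ on every sequence.*

*Proof.* Let $\eta=r/20$ and $\tau=\lceil136K_\epsilon/\lambda\rceil$. For large enough $C$, the hypothesis gives $\rho<r$ and $\rho\tau\le\eta$. Use blocks of length $B\ge\sigma/\rho$, where $B$ is a multiple of $\tau$, and split each block into *periods* of length $\tau$. Let $h(n)=h_0+2\log n$, with $h_0$ large in terms of all other parameters. Within a block, write $h$ for its value at the first time, and number the times $1,\dots,B$.

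At the start of each period, compute an estimate from $\lceil16K_\epsilon\rceil$ samples and output it throughout the period. In addition, each block is *watched* with probability $h^{-2/3}$. In a watched block, do the following.

1. Take an $(\eta,h^{1/3})$-measurement $y_n$ at every time. Raise a *flag* at the first $n$ for which $\|y_n-y_t\|>\rho(n-t)+8\eta$ for some $t<n$.
2. At the time of the flag and at all later times in the block, take an $(\eta,h)$-measurement.
3. Independently, with probability $\kappa=\lambda B\eta/(8C_0\sigma h^{1/3})$, place an *anchor*. To do so, draw in advance $t_0$ uniformly from $\{1-B,\dots,B\}$ and $b$ uniformly from $[\eta,\sigma]$. Take a $(b,h)$-measurement at time $\max\{t_0,1\}$.

Call the measurements in steps 2 and 3 *strong*. Raise an alarm if two strong measurements, with times $t,n$ and accuracies $b,b'$, are more than $\rho|n-t|+b+b'$ apart. After a block with an alarm, retrain with $\lceil K_\epsilon\rceil$ samples at every step.

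*Rate.* The period estimates use at most $\lambda B/8$ samples per block. Since $\mathbb Eb^{-2}=1/(\eta\sigma)$, the anchor uses at most $\lambda B/8$ in expectation. Step 1 has expected cost $O(h^{-1/3})$. Call a flag *true* if all measurements of step 1 in its block are accurate. Other flags have expected cost $O(he^{-h^{1/3}})$. For large $h_0$, these costs total at most $\lambda B/2$.

A $\rho$-slow sequence has no true flags, and an alarm on it requires an inaccurate strong measurement. The probability of ever raising one is at most $2(B+1)e^{-h_0}$. So the rate is at most $\lambda$ for large $h_0$.

On an arbitrary sequence, a true flag provides $t<n$ with $\|w_n^*-w_t^*\|>\rho(n-t)+6\eta$. An anchor at $t$ with $b\le2\eta$ then causes an alarm, provided the strong measurements are accurate. This has conditional probability $\Omega(h^{-1/3})$. As there is at most one alarm, the expected number of true flags by time $T$ is $O(h(T)^{1/3})$. Their expected cost is $O(\log^{4/3}T)$, which proves the last claim of the theorem.

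*Gaps.* The *amplitude* of a period starting at $u$ is the maximum $a$ of $\|w_n^*-w_u^*\|$ over the period. Call the period *bad* if $a>r$. The mean squared error in the period is at most $(a+r/4)^2$. So a bad period contributes at most $M\tau a^2$ to $g$, and other periods contribute nothing.

Given that the block is watched, and given the draws in step 3, all measurements are accurate with probability at least $1/2$. We work on this event. The pair of times attaining the amplitude of a bad period has measured distance greater than $r-2\eta=18\eta$ at accuracy $\eta$. That pair therefore raises the flag, if it is not already up. If the flag is up at the start of the period, the same pair raises an alarm.

If a block has at least two bad periods, it follows that $\pi\ge h^{-2/3}/2$. Hence
$$g\le2MB\sigma^2h^{2/3}\pi. \tag{10}$$

Now suppose that there is exactly one bad period. Let it start at $u$ and attain its amplitude $a$ at $n$. Call an anchor *suitable* if $b\le a/10$ and its time $t$ lies in $[u-a/(20\rho),u]$. Since $B\ge a/\rho$ and $\eta<a/20$, a watched block has a suitable anchor with probability at least
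$$\kappa\cdot\frac{a}{40\rho B}\cdot\frac a{20\sigma}.$$

A suitable anchor guarantees an alarm. We have already seen this when the flag is up by time $u$. Otherwise,
$$\|w_u^*-w_t^*\|\le\rho(u-t)+10\eta\le a/20+10\eta.$$
The flag is up by time $n$, and the strong measurement at $n$ is at distance at least $0.85a-11\eta$ from the anchor. The alarm threshold for this pair is at most $0.15a+2\eta$, which is smaller because $a>20\eta$.

Multiplying the probabilities gives $\pi\ge c\lambda ra^2/(\rho\sigma^2h)$. Therefore
$$g\le M\tau a^2\le C\,\frac{M\sigma^2\lambda^*(\rho)}{\lambda^2}\,h\pi .$$
For large $h_0$, (10) implies the same bound on $g$. Lemma 2 completes the proof. ∎

Theorems 4 and 5 give the second half of (3).

## V. Conclusion

A learner that saves a large factor in samples on slow problems cannot eventually meet its excess risk target on all problems. The optimal worst-case sum of its gaps grows logarithmically with the horizon. We determined the coefficient up to absolute constants for batch and sequential rules, and asymptotically exactly for batch rules in the Gaussian model with $\rho=0$.

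The results are asymptotic in $T$, and the additive constants have not been optimized. The lower bounds use occasional one-step changes of order $\sqrt{\epsilon/M}$ or larger. We have not determined the coefficient when such changes are excluded in advance, or when each sampling round also carries a fixed cost.
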